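# Hidden Resets in a Single Trajectory: Predictive State Representations Are Recurrent Countable POMDPs under Exploring Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every finite-rank predictive state representation (PSR) with finitely many actions and observations is generated exactly by a countable-state POMDP that, under exploration, keeps returning to a finite set of hidden states. The POMDP depends only on the environment. Its return times have geometric tails under every policy that gives each action probability at least some $\varepsilon>0$ at every step. A single hidden reset state suffices if and only if the environment is ergodic under uniformly random actions. In that case, one continuing trajectory is a sequence of episodes whose boundaries have been erased. Without exploration, the conclusion fails already at rank three. These are existence results: the agent does not observe the resets. The proofs rest on a regeneration scheme that does not anticipate future actions.

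## 1. Introduction

Weighted automata and PSRs describe a dynamical system by linear operators on predictions, with no reference to a hidden state (Jaeger, 2000; Littman et al., 2001). This makes them learnable by spectral methods (Hsu et al., 2012; Boots et al., 2011). It also makes them more expressive than finite latent-variable models. Gilbert (1959) conjectured that every stationary process of finite Hankel rank is a function of a finite Markov chain. Counterexamples were given by Fox & Rubin (1968) and Dharmadhikari & Nadkarni (1970). The same gap separates PSRs from finite POMDPs (Singh et al., 2004), and finite quantum memories do not close it (Fanizza et al., 2022).

A second gap concerns the data. Most analyses assume independent episodes, whereas an agent often has a single trajectory. One can restart approximately by homing (Even-Dar et al., 2005), or treat suffixes of the trajectory as episodes (Wolfe et al., 2005). Balle & Maillard (2017) analyzed spectral learning from one trajectory under exploring finite-state policies. They met both gaps at once: since a weighted automaton need not have a Markov chain behind it, they had to rebuild the necessary mixing arguments with cone norms.

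This paper shows that, under exploration, both the Markov chain and the episodes exist once countably many hidden states are allowed. Countability alone is trivial, because the whole history can serve as the state. That chain never returns anywhere. We ask for a chain that is *recurrent*, and for the *same* chain under all exploring policies. Our contributions are the following.

(1) For every environment of rank $n$ we construct an exact countable POMDP with at most $(65n)^n$ renewal states. If predictions forget their initialization geometrically under a class of policies, the time between renewals has a geometric tail. Its scale is polynomial in $n$ and the forgetting constants (Section 3).

(2) The bound applies to *every* finite-rank environment under every exploring policy, with no assumption of mixing, positivity or observability. Exploration cannot be dropped in general, and exponentially many renewal states can be necessary for frequent returns (Section 4).

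(3) One reset state suffices for all exploring policies if and only if $1$ is a simple eigenvalue of the transition operator under uniform actions (Section 5). The mixing hypothesis in the controlled theorem of Balle & Maillard implies this condition.

The closest earlier results are the splitting of Harris chains (Athreya & Ney, 1978; Nummelin, 1978) and the regenerative representations of uncontrolled processes whose conditional probabilities depend continuously on the past (Lalley, 1986; Berbee, 1987; Comets et al., 2002). A PSR need not satisfy their hypotheses. Moreover, applying an uncontrolled theorem to the closed-loop process does not produce a POMDP. The resulting hidden state depends on the policy, and may carry information about actions that the agent has not yet drawn. To our knowledge, no recurrent realization was known for general PSRs.

Our main tool is a family of *renewal laws*. Each is a valid environment that can be subtracted from all nearby predictive states, whatever the future actions are. It is built from a martingale that changes very little along every path that a later renewal law can produce.

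Section 2 fixes notation. Complete proofs are in the Supplementary Material.

## 2. Background

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, and let $\Sigma=\mathcal A\times\mathcal O$. We write $ao$ for a letter, $\lambda$ for the empty word, and $r^+=\max(r,0)$.

**Environments and policies.** A function $F:\Sigma^\star\to\mathbb R$ is *causal* if $\sum_o F(wao)=F(w)$ for all $w$ and $a$. An *environment* is a nonnegative causal function $f$ with $f(\lambda)=1$. Thus $f(w)$ is the probability of the observations in $w$ when its actions are played.

A *policy* specifies action probabilities $\pi(a\mid w)$. We write $\pi(w)$ for their product along $w$, so the trajectory starts with $w$ with probability $\pi(w)f(w)$. A *class* of policies is a set closed under the shifts $\pi\mapsto\pi(\cdot\mid u\,\cdot)$ for $u\in\Sigma^\star$.

**Predictive states.** Put $(\partial_wF)(v)=F(wv)$. The *rank* of $f$ is the dimension $n$ of $V=\operatorname{span}\{\partial_wf\}$. It equals the size of a minimal weighted automaton, or linear PSR, for $f$ (Fliess, 1974). We assume throughout that it is finite.

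Let $K$ be the set of environments in $V$, and let $V_0=\{z\in V:z(\lambda)=0\}$. For $x\in K$ with $x(w)>0$, the updated predictive state is $x\cdot w=\partial_wx/x(w)\in K$. We use the norm

$$\|z\|=\sup_{\pi,t}\sum_{|w|=t}\pi(w)|z(w)|,$$

a controlled counterpart of the dual cone norm of Balle & Maillard (2017). Elements of $K$ have norm one. Hence the norm is finite on $V$, and $K$ is compact and convex. The sum above is nondecreasing in $t$, and a policy may continue differently after each observation. Therefore

$$|z(w)|\le\|\partial_wz\|,\qquad \sum_o\|\partial_{ao}z\|\le\|z\|\quad\text{for every }a. \tag{1}$$

**Countable POMDPs.** A countable POMDP has a countable set of hidden states, an initial distribution $\alpha$, and nonnegative matrices $P_{ao}$ with $\sum_{o,h'}P_{ao}(h,h')=1$ for all $h$ and $a$. It *generates* the environment $w\mapsto\alpha^\top P_{w_1}\cdots P_{w_t}\mathbf 1$. This notion involves no policy.

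**Forgetting.** For $x,z\in V$ let

$$W_w(x,z)=\|x(w)\,\partial_wz-z(w)\,\partial_wx\|.$$

If $x,y\in K$ are positive at $w$, then $W_w(x,y-x)=x(w)y(w)\|x\cdot w-y\cdot w\|$. So $W_w$ measures how much the prediction after $w$ depends on the initial state. A class $\Pi$ is *$(C,\theta)$-forgetting*, with $C\ge1$ and $0<\theta<1$, if

$$\sum_{|w|=t}\pi(w)\sqrt{W_w(x,z)}\le C\theta^t\sqrt{\|z\|} \tag{2}$$

for all $\pi\in\Pi$, $x\in K$, $z\in V_0$ and $t\ge0$.

## 3. Hidden Renewals under Forgetting Policies

We first build a POMDP from $f$ alone and check that it is exact. Policies enter only when we bound its return times.

### 3.1. Renewal Laws

By Auerbach's lemma, $V_0$ has a basis $e_1,\dots,e_{n-1}$ of unit vectors in which the coordinates of any $z$ are at most $\|z\|$ in absolute value. Define

$$G(w)=\frac1{4n}\sum_i\|\partial_we_i\|,\qquad \rho=\frac1{16n}.$$

By (1), for all $w$, $a$ and $z\in V_0$,

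$$G(\lambda)\le\tfrac14,\qquad \sum_oG(wao)\le G(w),\qquad \|\partial_wz\|\le4n\|z\|\,G(w). \tag{3}$$

In particular, two states within distance $\rho$ differ by at most $G(w)/4$ on each word $w$. All states near $x$ are thus comparable to $x$ on words with $G(w)<x(w)$. The renewal law at $x$ will produce only such words.

Fix $x\in K$, and let $\eta_t=1/(4(t+1))$ and $J_x(\lambda)=0$. For $x(w)>0$, set

$$J_x(wao)=J_x(w)+\frac{\sum_{o'}\big(G(wao')-x(wao')\big)^+}{x(w)},$$

$$Y_x(w)=\min\Big\{1,\ \frac{G(w)}{x(w)}+J_x(w)+\eta_{|w|}\Big\}.$$

The term $J_x$ accumulates the risk of an abrupt jump to a forbidden word. The decreasing term $\eta_t$ supplies slack.

Next put $M_x(\lambda)=1/2$. Given $M_x(w)$ and an action $a$, let $c_x(w,a)$ be the largest $c\in[0,M_x(w)]$ satisfying

$$\sum_ox(wao)\max\{Y_x(wao),c\}\le x(w)M_x(w), \tag{4}$$

and set $M_x(wao)=\max\{Y_x(wao),c_x(w,a)\}$. Wherever $x$ vanishes, set $Y_x=M_x=1$. This rule is in the spirit of the max-plus martingales of El Karoui & Meziou (2008). The *renewal law* at $x$ is

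$$\nu_x(w)=2x(w)\big(1-M_x(w)\big).$$

**Lemma 1 (Validity)** *The function $\nu_x$ is a well-defined environment, $Y_x\le M_x\le1$, and $\nu_x\le2x$. If $\nu_x(v)>0$, then $J_x(v)<1$, and $G(u)<x(u)$ for every prefix $u$ of $v$.*

In general $\nu_x$ does not belong to $V$. The next lemma shows that, after $w$, it is close to an element of $V$ on the entire support of a later renewal law. For $\nu_x(w)>0$ and $t=|w|$, define

$$D_x(w)=\sum_i\|\partial_we_i-e_i(w)\,(x\cdot w)\|,\qquad E_x(w)=101(t+1)(t+2)D_x(w).$$

Set $E_x(w)=0$ when $\nu_x(w)=0$.

**Lemma 2 (Pathwise stability)** *Let $x,y,p\in K$ and $p(w)>0$. Suppose $\|p-x\|\le\rho$ and $\|p\cdot w-y\|\le\rho$. Then every word $v$ with $\nu_y(v)>0$ satisfies*

$$\big|\nu_x(wv)-\nu_x(w)\,(p\cdot w)(v)\big|\le E_x(w)\,y(v).$$

The factor $E_x(w)$ depends neither on the length of $v$ nor on its actions. This is what lets us declare a renewal before those actions are chosen.

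### 3.2. Construction of the POMDP

Let $\mathcal N$ be a maximal $\rho/2$-separated subset of $K$. Every point of $K$ lies within $\rho/2$ of $\mathcal N$. Comparing volumes gives $N=|\mathcal N|\le(1+4/\rho)^n\le(65n)^n$.

A *root* is a triple $(\mu,p,E)$. The initial root is $(f,f,0)$, and each $x\in\mathcal N$ gives a root $(\nu_x,x,E_x)$. Algorithm 1 repeatedly subtracts renewal laws from $\mu$. Repeated subtraction of a reference measure is a familiar coupling device; see Korepanov et al. (2019).

> **Algorithm 1: Splitting a Root into Renewals**
>
> **Input:** a root $(\mu,p,E)$
>
> Let $R_\lambda=\mu$. For each nonempty word $w=w'\sigma$, in order of length:
>
> 1. Let $R_w^-=\partial_\sigma R_{w'}$.
> 2. If $p(w)=0$, set $q(w)=H(w)=0$ and $R_w=R_w^-$, and go to the next word.
> 3. Choose $y_w\in\mathcal N$ with $\|p\cdot w-y_w\|\le\rho$.
> 4. Let $H(w)=E(w)+\sum_{w=uv,\ u,v\ne\lambda}q(u)E_{y_u}(v)$.
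> 5. Let $q(w)=\big(\tfrac38R_w^-(\lambda)-\tfrac12H(w)\big)^+$ and $R_w=R_w^--q(w)\nu_{y_w}$.

The hidden states of our POMDP $\mathbb M$ are the pairs $(r,w)$, where $r$ is a root whose residual satisfies $R_w(\lambda)>0$. It starts at the initial root with $w=\lambda$. From $(r,w)$, under action $a$, it emits $o$ and moves

- to $(r,wao)$ with probability $R_{wao}(\lambda)/R_w(\lambda)$, or
- to $(y_{wao},\lambda)$ with probability $q(wao)/R_w(\lambda)$.

The $N$ states $(y,\lambda)$ with $y\in\mathcal N$ are the *renewal states*.

**Lemma 3 (Exactness)** *Every $R_w$ is nonnegative and causal, and $\mathbb M$ is a POMDP generating $f$. This remains true if step 5 uses $q(w)=0$ at any chosen set of words.*

### 3.3. Recurrence Results

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the times at which $\mathbb M$ is in a renewal state.

**Theorem 1 (Hidden renewals)** *Let $f$ have rank $n$. The POMDP $\mathbb M$ generates $f$ and has at most $(65n)^n$ renewal states. Under any policy in any $(C,\theta)$-forgetting class, for every $k\ge0$,*

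$$\mathbb E\Big[e^{(T_{k+1}-T_k)/\tau}\ \Big|\ \text{hidden and observed past up to }T_k\Big]\le3, \tag{5}$$

*where $\tau=3\cdot10^4\,n^{3/2}C/(1-\theta)^3$.*

**Remark 1** *The hidden state consists of a root and the letters seen since the last renewal. At any time, that word is longer than $k$ with probability at most $\sum_{j>k}3e^{-j/\tau}\le3\tau e^{-k/\tau}$. The expected description length of the hidden state is therefore bounded uniformly in time.*

### 3.4. Sketch of the Proof of Theorem 1

**Subtraction step.** The residual $R_w^-$ is a signed combination of shifts of $\mu$ and of earlier renewal laws. By Lemma 2, it is within $H(w)y_w$ of a multiple of $p\cdot w$ on the support of $\nu_{y_w}$. A constant fraction of its mass can therefore renew, unless that mass is at most a constant times $H(w)$.

**Error step.** Forgetting gives

$$\sum_{|w|=t}\pi(w)E_x(w)\le a_t:=300\,n^{3/2}C(t+1)(t+2)\theta^t. \tag{6}$$

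So the error caused by each subtraction fades geometrically.

**Renewal step.** Starting from a root, let $m_t$ be the probability of no renewal in the first $t$ steps, and let $q_t=m_{t-1}-m_t$. The previous steps yield

$$m_{t-1}\le3q_t+2\Big(a_t+\sum_{s=1}^{t-1}q_sa_{t-s}\Big). \tag{7}$$

Thus the surviving mass is controlled by the mass that renewed recently. This forces geometric decay.

## 4. Extension to All PSRs under Exploration

We now remove the forgetting hypothesis. We use the step-by-step form of the exploration assumption of Balle & Maillard (2017): a policy is *$\varepsilon$-exploring* if $\pi(a\mid w)\ge\varepsilon$ for all $a$ and $w$. It may have unbounded memory.

### 4.1. Exploration Implies Forgetting

Call a class $\Pi$ *$(\ell,\gamma)$-revealing*, with $\ell\ge1$ and $0<\gamma\le1$, if

$$\sum_{|w|=\ell}\pi(w)|z(w)|\ge\gamma\|z\|\qquad\text{for all }\pi\in\Pi,\ z\in V_0.$$

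**Lemma 4 (Forgetting)** *(i) An $(\ell,\gamma)$-revealing class is $(3,\theta)$-forgetting with $\theta=1-\gamma^2/(32\ell)$. (ii) There is $\gamma_0\in(0,1]$, depending only on $f$, such that the $\varepsilon$-exploring policies form an $(n,\gamma_0\varepsilon^n)$-revealing class.*

We use this lemma as a tool and claim no novelty for the phenomenon. Golowich et al. (2022) proved exponential filter stability for observable POMDPs. Benoist et al. (2019) used exterior products such as $W_w$ for quantum trajectories. We include a proof because we need a version without hidden states.

### 4.2. Recurrence and Its Limits

Theorem 1 and Lemma 4 immediately give our main result.

**Theorem 2 (Recurrent realization of PSRs)** *Every environment of finite rank $n$ is generated by a countable POMDP with at most $(65n)^n$ renewal states and the following properties.*

*(i) For every $\varepsilon>0$, the bound (5) holds under every $\varepsilon$-exploring policy, with $\tau=O\big(n^{9/2}(\gamma_0\varepsilon^n)^{-6}\big)$.*

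*(ii) If the class of all policies is $(\ell,\gamma)$-revealing, then (5) holds under every policy, with $\tau=O(n^{3/2}\ell^3\gamma^{-6})$.*

The theorem covers, for example, quantum POMDPs (Barry et al., 2014) with finite alphabets and $d$-dimensional memory, since their rank is at most $d^2$. Under exploring policies they have exact classical realizations with bounded expected memory.

**Theorem 3 (Limits)** *(i) There are an environment of rank three and a constant-action policy such that, in every countable POMDP generating the environment, the probability of each finite set of hidden states tends to zero with time.*

*(ii) For each $n\ge2$ there is an environment of rank $n$, for which the class of all policies is $(1,1/2)$-forgetting, with the following property. In every countable POMDP generating it, under uniform actions, any $N$ hidden states have total probability at most $N2^{1-n}$ at each time $t\ge1$.*

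Part (i) shows that control creates a real obstruction to recurrence. Part (ii) shows that polynomial return times can require $2^{\Omega(n)}$ renewal states. Theorem 1 uses $2^{O(n\log n)}$.

## 5. The Ergodic Case

We finally ask when the renewal states can be replaced by a single one. Let

$$\bar A=\frac1{|\mathcal A|}\sum_{\sigma\in\Sigma}\partial_\sigma:V\to V$$

be the transition operator under uniform actions. We call $f$ *ergodic* if $1$ is a simple eigenvalue of $\bar A$. This can be checked from a minimal automaton by linear algebra. It follows from geometric mixing under the uniform policy, which is assumed in Theorem 6 of Balle & Maillard (2017).

**Theorem 4 (One hidden reset)** *For a finite-rank environment $f$, the following are equivalent.*

*(i) $f$ is ergodic.*

*(ii) $f$ is generated by a countable POMDP with a state $h_*$ having the following property. For each $\varepsilon>0$ there are $c_1,c_2>0$ such that, under every $\varepsilon$-exploring policy, the time to reach $h_*$ exceeds $t$ with probability at most $c_1e^{-c_2t}$. The same bound holds for each later return time, conditionally on the past.*

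*(iii) $f$ is generated by a countable POMDP with a state that, under uniform actions, is reached almost surely and has finite mean return time.*

Visits to $h_*$ cut the trajectory into episodes $\xi_0\xi_1\xi_2\cdots$. At every cut the environment restarts exactly. Under exploration, a continuing ergodic PSR is therefore an episodic environment with its end-of-episode signal removed.

**Remark 2** *Consider a finite-state policy that explores in each of its internal states. By the strong Markov property, its internal states at the cuts form a finite Markov chain. For $k\ge1$, the law of $\xi_k$ given the past depends only on the internal state at its start. For a one-state policy, $\xi_1,\xi_2,\dots$ are i.i.d.*

## 6. Conclusion

Under exploration, every finite-rank PSR has a recurrent countable hidden state, and every ergodic one has exact hidden resets. Neither structure depends on the policy. The construction proves existence only: we give no efficient procedure for computing it, and no new learning algorithm. It remains open which PSRs have a realization that is recurrent under all policies. It would also be valuable to learn the reset probabilities from data, so that episodic methods could be applied to a single trajectory.

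## References

Athreya, K. B. and Ney, P. A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society*, 245, 1978.

Balle, B. and Maillard, O.-A. Spectral learning from a single trajectory under finite-state policies. In *ICML*, 2017.

Barry, J., Barry, D. T., and Aaronson, S. Quantum POMDPs. arXiv:1406.2858, 2014.

Benoist, T., Fraas, M., Pautrat, Y., and Pellegrini, C. Invariant measure for quantum trajectories. *Probability Theory and Related Fields*, 174, 2019.

Berbee, H. Chains with infinite connections: uniqueness and Markov representation. *Probability Theory and Related Fields*, 76, 1987.

Boots, B., Siddiqi, S. M., and Gordon, G. J. Closing the learning-planning loop with predictive state representations. *International Journal of Robotics Research*, 30, 2011.

Comets, F., Fernández, R., and Ferrari, P. A. Processes with long memory: regenerative construction and perfect simulation. *Annals of Applied Probability*, 12, 2002.

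Dharmadhikari, S. W. and Nadkarni, M. G. Some regular and non-regular functions of finite Markov chains. *Annals of Mathematical Statistics*, 41, 1970.

El Karoui, N. and Meziou, A. Max-Plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. *Annals of Probability*, 36, 2008.

Even-Dar, E., Kakade, S. M., and Mansour, Y. Reinforcement learning in POMDPs without resets. In *IJCAI*, 2005.

Fanizza, M., Lumbreras, J., and Winter, A. Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225, 2022.

Fliess, M. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53, 1974.

Fox, M. and Rubin, H. Functions of processes with Markovian states. *Annals of Mathematical Statistics*, 39, 1968.

Gilbert, E. J. On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics*, 30, 1959.

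Golowich, N., Moitra, A., and Rohatgi, D. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78, 2012.

Jaeger, H. Observable operator models for discrete stochastic time series. *Neural Computation*, 12, 2000.

Korepanov, A., Kosloff, Z., and Melbourne, I. Explicit coupling argument for non-uniformly hyperbolic transformations. *Proceedings of the Royal Society of Edinburgh A*, 149, 2019.

Lalley, S. P. Regenerative representation for one-dimensional Gibbs states. *Annals of Probability*, 14, 1986.

Littman, M. L., Sutton, R. S., and Singh, S. Predictive representations of state. In *NIPS*, 2001.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43, 1978.

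Singh, S., James, M. R., and Rudary, M. R. Predictive state representations: a new theory for modeling dynamical systems. In *UAI*, 2004.

Ver Steeg, G. and Wehner, S. Relaxed uncertainty relations and information processing. *Quantum Information and Computation*, 9, 2009.

Wolfe, B., James, M. R., and Singh, S. Learning predictive state representations in dynamical systems without reset. In *ICML*, 2005.

---

# Supplementary Material

## A. Properties of Renewal Laws

**Proof of Lemma 1:**

We drop the subscript $x$. For $x(w)>0$ and any action $a$, we claim that

$$\sum_ox(wao)Y(wao)\le x(w)Y(w). \tag{8}$$

This is clear if $Y(w)=1$. Otherwise, use

$$x(wao)Y(wao)\le\min\{x(wao),G(wao)\}+x(wao)\big(J(wao)+\eta_{|w|}\big).$$

Sum over $o$ and apply the identity $\min(x,G)+(G-x)^+=G$. By (3), the sum is at most $G(w)+x(w)(J(w)+\eta_{|w|})=x(w)Y(w)$. This proves (8).

We have $Y(\lambda)\le1/2=M(\lambda)$. Suppose $Y(w)\le M(w)\le1$ and $x(w)>0$. By (8), the value $c=0$ satisfies (4). At $c=M(w)$, the left side of (4) is at least the right side. By continuity, the largest admissible $c$ exists and gives equality.

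Hence $Y\le M\le1$ everywhere and $xM$ is causal. So $\nu_x$ is an environment with $\nu_x\le2x$.

If $\nu_x(v)>0$, then $\nu_x(u)>0$ for every prefix $u$ of $v$. Thus $Y(u)\le M(u)<1$, which gives the remaining claims. □

**Proof of Lemma 2:**

If $\nu_x(w)=0$, both sides vanish. Otherwise put

$$t=|w|,\quad x'=x\cdot w,\quad p'=p\cdot w,\quad \delta=\frac{D_x(w)}{x(w)},\quad \Delta=\eta_t-\eta_{t+1}=\frac1{4(t+1)(t+2)}.$$

**Step 1: Comparing $p'$ with $x'$.** For $z=p-x$ we have $\partial_wz-z(w)x'=p(w)(p'-x')$. Expanding $z$ in the basis gives $p(w)\|p'-x'\|\le\rho D_x(w)$. Lemma 1 and (3) give $p(w)\ge\frac34x(w)$ and $G(v)<y(v)$. Consequently

$$\|p'-x'\|\le\tfrac43\rho\delta,\qquad |p'(v)-x'(v)|\le\tfrac\delta3\,y(v),\qquad p'(v)\le\tfrac54\,y(v). \tag{9}$$

Suppose $\delta>\Delta/10$. Both $\nu_x(wv)$ and $\nu_x(w)p'(v)$ lie between $0$ and $2x(w)(\frac54+\frac\delta3)y(v)$. Since $1<40(t+1)(t+2)\delta$, this upper bound is at most $E_x(w)y(v)$, and the lemma follows.

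Assume from now on that $\delta\le\Delta/10$. Then $\|x'-y\|\le2\rho$, so

$$|x'(u)-y(u)|\le G(u)/2\quad\text{for every word }u. \tag{10}$$

**Step 2: Bounding $G$ after $w$.** Let $X(u)=(G(u)-y(u))^+$. By (10), $G\le y+X\le x'+G/2+X$. Hence $G\le2x'+2X$.

Write $\partial_we_i=e_i(w)x'+x(w)z_i$. Then $z_i\in V_0$ and $\sum_i\|z_i\|=\delta$. Put $b=\sum_i|e_i(w)|/(4n\,x(w))$. Applying $\partial_u$ and using (3), we get for every word $u$

$$\frac{G(wu)}{x(w)}\le b\,x'(u)+\delta\,G(u)\le(b+2\delta)\,x'(u)+2\delta X(u). \tag{11}$$

Since $b\le G(w)/x(w)$ and $Y_x(w)\le M_x(w)<1$, we also have

$$b+J_x(w)+\eta_t\le M_x(w)<1. \tag{12}$$

In particular, $b+2\delta\le1$ and $M_x(w)\ge4\delta$.

**Step 3: Bounding $Y_x$ along $v$.** Let $u_k$ be the prefix of $v$ of length $k$. For $k<|v|$, let $a_k$ be the action that follows $u_k$ in $v$. By Lemma 1 and (10),

$$X(u_k)=0,\qquad 0<\tfrac12y(u_k)\le x'(u_k)\le\tfrac32y(u_k).$$

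Define $j_k=\sum_oX(u_ka_ko)/x'(u_k)$. Then

$$\sum_{k<|v|}j_k\le2J_y(v)<2.$$

By (11) and $b+2\delta\le1$, the increment of $J_x$ at $wu_k$ under $a_k$ is at most $2\delta j_k$. Hence $J_x(wu_ka_ko)\le J_x(w)+4\delta$ for all $k<|v|$ and all $o$.

Let $u=u_ka_ko$. Combining the last bound with (11) and $\eta_{|wu|}\le\eta_t-\Delta$ gives

$$x'(u)Y_x(wu)\le\big(b+J_x(w)+\eta_t+6\delta-\Delta\big)x'(u)+2\delta X(u).$$

By (12) and $\Delta\ge10\delta$, it follows that

$$x'(u)Y_x(wu)\le\big(M_x(w)-4\delta\big)x'(u)+2\delta X(u). \tag{13}$$

**Step 4: Bounding $M_x$ along $v$.** We prove by induction on $k$ that

$$M_x(w)-2\delta\sum_{i<k}j_i\ \le\ M_x(wu_k)\ \le\ M_x(w).$$

The case $k=0$ is trivial. Since $X(u_{k+1})=0$, inequality (13) gives $Y_x(wu_{k+1})\le M_x(w)$. Also $c_x(wu_k,a_k)\le M_x(wu_k)$. This proves the upper bound at $k+1$.

For the lower bound, let $c=M_x(wu_k)-2\delta j_k$. By induction, $c\ge M_x(w)-4\delta\ge0$. Then (13) gives

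$$\sum_ox'(u_ka_ko)\max\{Y_x(wu_ka_ko),c\}\le c\,x'(u_k)+2\delta\sum_oX(u_ka_ko)=x'(u_k)M_x(wu_k).$$

So $c$ is admissible in (4), and $M_x(wu_{k+1})\ge c$. This completes the induction.

**Step 5: Conclusion.** Step 4 gives $|M_x(wv)-M_x(w)|\le4\delta$. Together with (9),

$$|\nu_x(wv)-\nu_x(w)p'(v)|\le2x(w)\Big(4\delta\,x'(v)+\frac\delta3\,y(v)\Big)\le13D_x(w)\,y(v)\le E_x(w)\,y(v).\qquad\square$$

## B. Exactness and Recurrence

**Proof of Lemma 3:**

Causality is preserved by shifts and linear combinations. We prove nonnegativity by induction on $|w|$, so assume $R_w^-\ge0$. Unrolling Algorithm 1, and omitting terms with $q(u)=0$, gives

$$R_w^-=\partial_w\mu-\sum_{w=uu',\ u,u'\ne\lambda}q(u)\,\partial_{u'}\nu_{y_u}.$$

If $p(w)=0$, then $\mu\le2p$ forces $R_w^-=0$.

Otherwise let $y=y_w$, and take $v$ with $\nu_y(v)>0$. Apply Lemma 2 to the term indexed by $u$, with $y_u$, $p\cdot u$ and $u'$ in the roles of $x$, $p$ and $w$. If $\mu=\nu_x$, apply it to $\mu$ as well. If $\mu=f$, then $\mu(wv)=\mu(w)(p\cdot w)(v)$ exactly. Summing,

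$$\big|R_w^-(v)-R_w^-(\lambda)\,(p\cdot w)(v)\big|\le H(w)\,y(v).$$

By (3) and Lemma 1, $(p\cdot w)(v)\ge\frac34y(v)$. So when $q(w)>0$,

$$R_w^-(v)\ge\big(\tfrac34R_w^-(\lambda)-H(w)\big)y(v)=2q(w)y(v)\ge q(w)\nu_y(v).$$

When $q(w)=0$ or $\nu_y(v)=0$, nothing is subtracted. Hence $R_w\ge0$.

By construction,

$$R_w(\sigma v)=R_{w\sigma}(v)+q(w\sigma)\,\nu_{y_{w\sigma}}(v). \tag{14}$$

Taking $v=\lambda$ and summing over observations shows that the transition probabilities sum to one. A nonnegative causal function that vanishes at $\lambda$ is zero, so the omitted states contribute nothing. Induction on $|v|$ in (14), simultaneously for all states, shows that $(r,w)$ generates $R_w/R_w(\lambda)$. In particular, the initial state generates $f$. □

**Lemma 5 (Renewal inequality)** *Let $1=m_0\ge m_1\ge\cdots\ge0$ and $q_t=m_{t-1}-m_t$. Suppose (7) holds for all $t\ge1$, for some sequence $a_t\ge0$. Let $\zeta>1$ and $B=3+2\sum_ta_t\zeta^t$. If $(\zeta-1)B\le1/2$, then $m_t\to0$ and $\sum_t\zeta^tq_t\le3$.*

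**Proof of Lemma 5:**

Fix $L\ge1$, and put $S=\sum_{t=0}^{L-1}\zeta^tm_t$ and $Q=\sum_{t=1}^L\zeta^tq_t$. Summation by parts gives $Q\le1+(\zeta-1)S$. Multiplying (7) by $\zeta^t$ and summing over $t\le L$ gives

$$S\le\zeta S\le B(1+Q)\le2B+S/2.$$

Thus $S\le4B$ and $Q\le3$, for every $L$. □

**Proof of Theorem 1:**

**Step 1: The error bound.** Suppose $\nu_x(w)>0$. By (1) and Lemma 1, $D_x(w)\le8nG(w)\le8n\,x(w)$. Also $x(w)D_x(w)=\sum_iW_w(x,e_i)$. Therefore

$$D_x(w)\le\sqrt{8n}\sum_i\sqrt{W_w(x,e_i)}.$$

Now (2) gives (6), since $101\sqrt8<300$.

**Step 2: The renewal inequality.** Start $\mathbb M$ at $(r,\lambda)$ under a policy $\pi$ in the class. The transition probabilities telescope, so

$$m_t=\sum_{|w|=t}\pi(w)R_w(\lambda),\qquad q_t=\sum_{|w|=t}\pi(w)q(w).$$

Algorithm 1 guarantees $R_w^-(\lambda)\le3q(w)+2H(w)$. Multiply by $\pi(w)$ and sum over $|w|=t$. By causality, the left side becomes $m_{t-1}$. On the right, apply (6) to $\pi$ and to its shift after each prefix $u$. This gives (7).

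**Step 3: Constants.** Let $\kappa=n^{3/2}C/(1-\theta)^3$ and $\zeta=1+1/(2\cdot10^4\kappa)$. Then $1-\zeta\theta\ge(1-\theta)/2$. The identity $\sum_{t\ge0}(t+1)(t+2)s^t=2/(1-s)^3$ gives $\sum_ta_t\zeta^t\le4800\kappa$. So $B\le10^4\kappa$, and Lemma 5 applies. Since $\ln\zeta\ge1/\tau$, the first renewal time $T$ is almost surely finite and satisfies $\mathbb E\,e^{T/\tau}\le3$.

At time $T_k$ the hidden state has the form $(r,\lambda)$, and the policy continues as one of its shifts. This proves (5). □

## C. Exploration and Its Limits

**Proof of Lemma 4:**

**Step 1: A potential.** Let $\|z\|_\pm=(\|z\|\pm z(\lambda))/2\ge0$. By (1) and causality, $\sum_{|w|=t}\pi(w)\|\partial_wz\|_\pm\le\|z\|_\pm$. For nonnegative $x\in V$ and any $z\in V$, define

$$\Psi(x,z)=\sqrt{x(\lambda)}\ \min_{c\in\mathbb R}\Big(\sqrt{\|z-cx\|_+}+\sqrt{\|z-cx\|_-}\Big).$$

We claim that

$$\sqrt{W_\lambda(x,z)/2}\le\Psi(x,z)\le\sqrt{2W_\lambda(x,z)}. \tag{15}$$

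The case $x=0$ is trivial, so by homogeneity assume $x\in K$. Let $z_0=z-z(\lambda)x$, so that $W_\lambda(x,z)=\|z_0\|$. Choosing $c=z(\lambda)$ gives the upper bound.

For a minimizing $c$, put $g=z-cx$, $P=\|g\|_+$ and $Q=\|g\|_-$. Then $z_0=g-g(\lambda)x$, so $\|z_0\|\le2(P+Q)\le2\Psi^2$. This is the lower bound.

**Step 2: Contraction.** Keep this notation. For $|w|=\ell$, set

$$\alpha_w=\pi(w)x(w),\qquad P_w=\pi(w)\|\partial_wg\|_+,\qquad Q_w=\pi(w)\|\partial_wg\|_-.$$

Let $S_P=\sum_w\sqrt{\alpha_wP_w}$ and $d_P=\sum_w|P_w-P\alpha_w|$, and define $S_Q$ and $d_Q$ likewise. We have $\sum_w\alpha_w=1$ and $\sum_wP_w\le P$. Cauchy–Schwarz gives

$$d_P^2\le\sum_w\big(\sqrt{P_w}-\sqrt{P\alpha_w}\big)^2\ \sum_w\big(\sqrt{P_w}+\sqrt{P\alpha_w}\big)^2\le8P^{3/2}\big(\sqrt P-S_P\big),$$

and similarly for $Q$. The revealing property and (15) give

$$d_P+d_Q\ge\sum_{|w|=\ell}\pi(w)|z_0(w)|\ge\gamma\|z_0\|\ge\gamma\Psi^2/2.$$

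Since $P^{3/2}+Q^{3/2}\le\Psi^3$, another application of Cauchy–Schwarz yields

$$\gamma^2\Psi^4/4\le(d_P+d_Q)^2\le8\Psi^3(\Psi-S_P-S_Q).$$

If $\Psi=0$, then $S_P=S_Q=0$. So in all cases

$$\sum_{|w|=\ell}\pi(w)\Psi(\partial_wx,\partial_wz)\le S_P+S_Q\le(1-\gamma^2/32)\,\Psi(x,z).$$

For words of any other length the same bound holds with factor one, because $S_P\le\sqrt P$ and $S_Q\le\sqrt Q$. Iterating, and using (15) at both ends, bounds the left side of (2) by

$$2(1-\gamma^2/32)^{\lfloor t/\ell\rfloor}\sqrt{\|z\|}\le3\big(1-\gamma^2/(32\ell)\big)^t\sqrt{\|z\|}.$$

This proves (i).

**Step 3: Exploring policies.** Let $V_k$ consist of the $z\in V$ that vanish on all words of length at most $k$. If $V_{k+1}=V_k$, then $V_k$ is invariant under every $\partial_\sigma$, so $V_k=\{0\}$. The dimensions therefore decrease strictly until they reach zero, and $V_n=\{0\}$.

A causal function that vanishes on words of length $n$ also vanishes on shorter words. Hence $\sum_{|w|=n}|z(w)|$ is a norm on $V$. It is at least $\gamma_0\|z\|$ for some $\gamma_0\in(0,1]$. An $\varepsilon$-exploring policy has $\pi(w)\ge\varepsilon^n$ on these words, which proves (ii). □

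**Proof of Theorem 3:**

**Part (i).** We use a controlled version of the probability clock of Jaeger (2000). Fix an angle $\varphi$ that is an irrational fraction of a full turn. The action *wait* always returns $0$. The action *test* returns $1$ with probability $(1+\cos k\varphi)/2$, where $k$ counts the waits since the last test or the start. The predictive state is an affine function of $(\cos k\varphi,\sin k\varphi)$, and the rank is three.

Take any countable POMDP generating this environment, and always wait. The hidden states $h_k$ then form a Markov chain. Fix a state $h$, and let $g$ be the probability that a test from $h$ returns $1$. Then

$$\mathbb P[h_k=h]\,g\le\frac{1+\cos k\varphi}2,\qquad \mathbb P[h_k=h]\,(1-g)\le\frac{1-\cos k\varphi}2.$$

By the convergence theorem for countable Markov chains, there is $d\ge1$ such that $\mathbb P[h_k=h]$ converges along each residue class modulo $d$. Along each class, both right sides have lower limit zero. Each limit $L$ thus satisfies $Lg=L(1-g)=0$, so $L=0$.

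**Part (ii).** We use a perfect random access code, as in Ver Steeg & Wehner (2009). The environment stores $b\in\{0,1\}^{n-1}$, initially zero. An action $(i,b')$ returns the bit $b_i$ and replaces $b$ by $b'$. The predictive state is an injective affine function of $b$, so the rank is $n$. Each $\partial_\sigma$ has rank at most one. Hence $W_w=0$ for $w\ne\lambda$, and (2) holds with $C=1$ and $\theta=1/2$.

Consider any countable POMDP generating this environment. A hidden state that can occur while $b$ is stored must answer each query $i$ with $b_i$ almost surely. It therefore occurs with only one value of $b$. Under uniform actions, $b$ is uniformly distributed at each time $t\ge1$. So each hidden state has probability at most $2^{1-n}$. □

## D. A Single Reset State

**Proof of Theorem 4:**

By (1), $\bar A$ has norm at most one, and it maps $K$ into itself. Its Cesàro averages therefore converge to a projection onto its fixed space, and the eigenvalue $1$ has no nontrivial Jordan block. Thus $f$ is ergodic exactly when this projection has rank one.

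In Steps 1 and 2, probabilities refer to uniform actions. Starting from $x$, the word $v$ appears immediately after time $t$ with probability $|\mathcal A|^{-|v|}(\bar A^tx)(v)$.

**Step 1: A point that is always revisited.** Assume (i). Then the Cesàro averages of $\bar A^tx$ converge to a single $x_\infty\in K$, uniformly over $x\in K$.

Let $\bar x$ be a relative interior point of $K$. For some $c>0$ we have $\bar x-c(x-\bar x)\in K$ for all $x\in K$. Hence $x\le\Lambda\bar x$ with $\Lambda=1+1/c$. For $x(v)>0$ this gives

$$x(v)\sqrt{\|x\cdot v-\bar x\cdot v\|}\le\sqrt{\Lambda\,W_v(x,\bar x-x)}.$$

By Lemma 4 and Markov's inequality, there is $s\ge1$ with the following property. From every $x\in K$, the first $s$ letters $v$ satisfy $\|x\cdot v-\bar x\cdot v\|\le\rho/2$ with probability at least $1-1/(4N)$.

To each $v\in\Sigma^s$ with $\bar x(v)>0$, assign a point of $\mathcal N$ within $\rho/2$ of $\bar x\cdot v$. Some point $y_*$ is assigned to a set $U$ of words that has probability at least $1/N$ from $x_\infty$.

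By Cesàro convergence there is $t_0$ such that, for every $x\in K$ and some $t<t_0$, a word of $U$ follows time $t$ with probability at least $1/(2N)$. The predictive state at time $t+s$ is then within $\rho$ of $y_*$ with probability at least $1/(4N)$. This holds from every state. So, from any $x\in K$, the predictive state almost surely comes within $\rho$ of $y_*$ infinitely often.

**Step 2: Connecting every root to $y_*$.** Fix $x\in\mathcal N$. Since $\nu_x\le2x$, a trajectory drawn from $\nu_x$ almost surely has infinitely many prefixes $w$ with $\|x\cdot w-y_*\|\le\rho$.

By (6), its prefix of length $t$ satisfies $E_x(w)>\nu_x(w)/2$ with probability at most $2a_t$. These bounds are summable. By the Borel–Cantelli lemma, there is a nonempty word $w_x$ with

$$\nu_x(w_x)>0,\qquad E_x(w_x)\le\nu_x(w_x)/2,\qquad \|x\cdot w_x-y_*\|\le\rho.$$

Modify Algorithm 1 for this root by setting $q(w)=0$ for $|w|<|w_x|$ and choosing $y_{w_x}=y_*$. Then $H(w_x)=E_x(w_x)$, so $q(w_x)\ge\nu_x(w_x)/8>0$. Do this for every $x\in\mathcal N$. By Lemma 3, the modified POMDP generates $f$. It does not depend on $\varepsilon$. Put $h_*=(y_*,\lambda)$.

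**Step 3: Return times.** Fix $\varepsilon>0$, and let $t_1=\max_x|w_x|$. Take $a_t$ from (6) for the class of $\varepsilon$-exploring policies. In the modified POMDP, (7) holds with $a_t$ replaced by $a_t+\mathbb I\{t<t_1\}$. This sequence still decays geometrically. Lemma 5 gives $\zeta>1$ such that every gap $T$ between renewals satisfies $\mathbb E[\zeta^T\mid\text{past}]\le3$.

From any renewal state, the next renewal is at $h_*$ with probability at least

$$\beta=\min_{x\in\mathcal N}\varepsilon^{|w_x|}\nu_x(w_x)/8>0.$$

Hence, from the start or from any visit to $h_*$, the time $T_*$ until the next visit satisfies

$$\mathbb P[T_*>t\mid\text{past}]\le(1-\beta)^{k-1}+3^k\zeta^{-t}\qquad\text{for every }k\ge1.$$

Taking $k=1+\lfloor t\ln\zeta/(2\ln3)\rfloor$ proves (ii).

**Step 4: The converse.** Clearly (ii) implies (iii). Assume (iii). Under uniform actions, the words between successive visits to the distinguished state are i.i.d. with finite mean length. By the ergodic theorem, the frequency of each word $v$ converges almost surely to a constant $\phi(v)$.

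Condition on a prefix $w$ with $f(w)>0$. Bounded convergence gives

$$\frac1t\sum_{s<t}\big(\bar A^s(f\cdot w)\big)(v)\longrightarrow|\mathcal A|^{|v|}\phi(v).$$

The limit does not depend on $w$, and the states $f\cdot w$ span $V$. The Cesàro projection therefore has rank one, which is (i). □
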